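# The Price of Top-k Feedback for NDCG, MAP and AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly ranks $m$ objects, is scored on the whole list, and sees the relevance of only the top $k$. Chaudhuri and Tewari proved that for $k=1$ the normalized measures AUC, MAP and NDCG force linear regret. They asked whether one can still come within a constant factor of the best ranking. We determine the best achievable factor for every $k$. With $\rho=\max\{1,m/k^2\}$, it is

- $\Theta(m)$ for AUC when $k=1$, and $\Theta(\rho^{2/3})$ when $k\ge2$;
- $\min\{m^{1/3},\rho\}$ for MAP, up to at most one logarithm;
- $\Theta\big(\frac{\log m}{\log(k\log m)}+\log\min\{2\rho,\log m\}\big)$ for NDCG.

So the answer is negative for top-1 feedback, and each measure admits a constant factor exactly when $k=\Omega(\sqrt m)$. On horizons polynomial in $m$, the threshold moves to $m/\log m$. The same factors are attained with side information, against any finite class of ranking policies. For a fixed set of objects they are attained in polynomial time, with at most an extra logarithm for MAP.

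## 1 Introduction

A search engine answers a stream of queries with ranked lists. Each list is scored against the relevance of all its $m$ documents, but only the first $k$ are ever judged. We make no statistical assumption on queries or relevance. The system wants to do nearly as well as the best ranking policy in hindsight, and its designer must decide how large $k$ has to be. Two considerations pull in opposite directions.

**Cost of Judgments**: Assessors must be paid and users give few ratings, so $k$ should be much smaller than $m$.

**Normalization**: NDCG, MAP and AUC divide by a quantity that depends on the number of relevant documents. A document counts for much more when it is the only relevant one, and a few judgments say little about whether this is so.

Chaudhuri and Tewari (2015) introduced the model for $k=1$. Using the classification of partial monitoring games (Bartók et al., 2014), they proved minimax regret $\Theta(T^{2/3})$ over $T$ rounds for PairwiseLoss and DCG, and $\Theta(T)$ for the normalized measures. They closed with two questions: how to handle lists that change with the query, and whether the normalized measures can be learned up to a constant factor. Chaudhuri and Tewari (2017) treated changing lists through surrogate losses. Zhang and Tewari (2023) found the rates of the unnormalized measures for all $k$. To our knowledge, the second question has remained open.

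The general theory does not supply the answer. Work on partial monitoring with side information (Bartók and Szepesvári, 2012; Balagopalan et al., 2026) needs observability conditions that fail here. Rustichini's regret (Rustichini, 1999; Lattimore, 2022) is always sublinear, but uses a weaker benchmark. Approachability (Perchet, 2011) gives a criterion for a given factor in a given finite game, without saying how the factor grows with $m$ and $k$. Multiplicative factors in regret are familiar as the price of efficient computation (Kakade et al., 2009). Here they are the price of missing information.

We find this price for all three measures, with side information, as a function of $m$, $k$ and $T$. The measures behave very differently. A second judgment improves the AUC factor from $m$ to $m^{2/3}$. For MAP, the first $m^{1/3}$ judgments gain at most a logarithm over the first one.

The scale $m/k^2$ goes back to Linial and Nisan (1990), who showed that it governs how well $k$-wise intersections determine the probability of a union. Our polynomial tools adapt their use of Chebyshev polynomials, dual polynomials for OR (Špalek, 2008; Bogdanov et al., 2016), and degree–weight tradeoffs (Servedio et al., 2012; Bogdanov et al., 2019). Approximating the normalizer with these tools gives only a factor $O(\rho)$. The optimal factors need surrogates that depend on the learner's current state, together with matching hard instances.

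## 2 Notation and Preliminaries

A list has objects $[m]=\{1,\dots,m\}$, with $m\ge3$. A ranking $\sigma$ gives object $a$ the rank $\sigma(a)$. We identify a relevance vector $r\in\{0,1\}^m$ with its set of relevant objects, and always write $s=|r|$. A distribution used as the argument of a function means expectation.

Logarithms have base 2, $\Lambda=\log(1+m)$, and $H_n=\sum_{j\le n}1/j$. The letters $c,C$ denote positive universal constants that may change between occurrences.

An oblivious adversary fixes queries $Q_1,\dots,Q_T$ and relevance vectors $r_1,\dots,r_T$. In round $t$ the learner sees $Q_t$ and outputs a ranking $\sigma_t$. It then observes $r_t$ on the top $k$ objects of $\sigma_t$ only. The learner knows $T$ and a finite class $\Pi$ of policies, each mapping queries to rankings. In the *fixed-object game*, $\Pi$ consists of the $m!$ constant policies.

For a ranking measure $RL$ with values in $[0,1]$ and a factor $\alpha\ge1$, put
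$$
\Delta_\alpha(\sigma,\pi,r)=\begin{cases}RL(\sigma,r)-\alpha RL(\pi,r)&\text{for a gain},\\ RL(\pi,r)-\alpha RL(\sigma,r)&\text{for a loss}.\end{cases}
$$
The **$\alpha$-regret** is $\max_{f\in\Pi}\mathbb E\sum_t\Delta_\alpha(f(Q_t),\sigma_t,r_t)$. The **optimal factor** is the infimum of the $\alpha$ for which the minimax $\alpha$-regret of the fixed-object game is $o(T)$.

## 3 Ranking Measures

We use the definitions of Chaudhuri and Tewari (2015).

**AUC**: This is the loss $AUC=PL/(s(m-s))$, taken to be $0$ when $r$ is constant. Here
$$
PL(\sigma,r)=\sum_{a,b}r_a(1-r_b)\mathbf 1(\sigma(b)<\sigma(a))=\sigma\cdot r-\frac{s(s+1)}2 .
$$

**MAP**: This is the gain $MAP=SP/s$, where $SP(\sigma,r)=\sum_{a,b}r_ar_b\mathbf 1(\sigma(b)\le\sigma(a))/\sigma(a)$. If a set $U$ fills the top $|U|$ ranks, then
$$
SP(\sigma,r)\ge\frac{|r\cap U|^2}{2|U|}.\tag{1}
$$

**NDCG**: Let $D(j)=1/\log(1+j)$ and $Z(s)=\sum_{j\le s}D(j)$, so that $sD(s)\le Z(s)\le CsD(s)$. NDCG is the gain $\sum_ar_aD(\sigma(a))/Z(s)$. For $r\ne0$, every ranking satisfies
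$$
NDCG(\sigma,r)\ge c\log(1+s)/\Lambda.\tag{2}
$$

At $r=0$, MAP and NDCG may be given any fixed value in $[0,1]$.

## 4 Summary of Results

Define
$$
\rho=\max\Big\{1,\ \frac{m}{k\min\{k,\log T\}}\Big\},
$$
which equals $\max\{1,m/k^2\}$ once $T\ge2^k$. Define $A$ by the following table.

| Measure | $A$ |
|---|---|
| AUC, $k=1$ | $m$ |
| AUC, $k\ge2$ | $\rho^{2/3}$ |
| MAP | $\min\{m^{1/3},\rho\}$ |
| NDCG | $\Lambda/\log(k\Lambda)+\log\min\{2\rho,\Lambda\}$ |

Let $A'=A$ for AUC and NDCG. For MAP, let $A'=A\log(2m/A^3)/\log m$. This is always at least $A/\log m$, and it is $\Theta(A)$ when $\rho\le m^{1/3-\epsilon}$ for a fixed $\epsilon>0$.

**Theorem 1.** *Let $T\ge m\ge3$ and $1\le k\le m$. The following hold for each of the three measures.*

*(a) For every finite $\Pi$, there is a learner whose $CA$-regret on every sequence is at most*
$$
m^C\min\{6^k,T^{1/12}\}\;T^{2/3}(\log 2|\Pi|)^{1/3}.
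$$

*(b) If $1\le\alpha\le cA'$, every learner in the fixed-object game has $\alpha$-regret at least $cT/m$ on some sequence.*

Our main conclusions are as follows. Proofs not given in the text are in the appendix.

**Result 1**: With top-1 feedback, the optimal factor is $\Theta(m)$ for AUC, $m^{1/3}$ up to a logarithm for MAP, and $\Theta(\log m/\log\log m)$ for NDCG. None of these is bounded independently of $m$.

**Result 2**: For each measure, the optimal factor is $O(1)$ if and only if $k=\Omega(\sqrt m)$. When $T=m^b$ for a sufficiently large constant $b$, a constant factor with regret $o(T/m)$ is possible if and only if $k=\Omega(m/\log m)$.

**Result 3**: The factor $CA$ does not depend on the policy class. Side information affects only the additive term.

**Result 4**: In the fixed-object game, polynomial time per round suffices for AUC and NDCG. For MAP it suffices for the factor $O(\min\{m^{1/3},\rho\log m\})$ (Theorem 7).

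## 5 Approximate Observability

Global observability asks for unbiased estimates of loss differences. We ask only for estimates of a surrogate that bounds $\Delta_\alpha$ from above.

**Definition 1**: A function $f(r)$ is *$(k,B)$-estimable* if there is a random pair $(S,F)$, with $S\subseteq[m]$, $|S|\le k$ and $|F|\le B$, such that $f(r)=\mathbb E F(r|_S)$ for all $r$.

For a product, independent sampling adds the values of $k$ and multiplies the values of $B$. For a sum, sampling one term takes the largest $k$ and adds the values of $B$.

Call $z=v\cdot r$ an *average* if $v\ge0$ and $\sum_av_a\le1$. One judgment yields a random bit with mean $z$. Hence both $z$ and $1-z$ are $(1,1)$-estimable.

Let $\phi(\sigma)\in\{0,1\}^{m^6}$ list all products of three indicators $\mathbf 1(\sigma(a)=j)$, with repetitions allowed. Any function of the ranks of at most three objects is linear in $\phi$.

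**Definition 2**: A measure is *$(\alpha,B)$-observable* if, for every distribution $q$ on rankings, there are a distribution $\pi_q$ on rankings and a surrogate $g(\sigma,r)=\phi(\sigma)\cdot\gamma_q(r)$ such that every coordinate of $\gamma_q$ is $(k,B)$-estimable and
$$
\Delta_\alpha(\sigma,\pi_q,r)\le g(\sigma,r)-g(q,r)\qquad\text{for all }\sigma,r.\tag{3}
$$

Letting both the play and the estimator depend on $q$ follows exploration by optimisation (Lattimore and Szepesvári, 2020). The algorithm below is exponential weights with forced exploration, as in Cesa-Bianchi et al. (2006).

**Algorithm 1** (parameters $\varepsilon,\eta$). Start with equal weights on $\Pi$. In round $t$:

1. Let $q$ be the law of $f(Q_t)$ when $f$ is drawn according to the weights.
2. With probability $1-\varepsilon$, play $\sigma_t\sim\pi_q$ and set $\hat\gamma_t=0$.
3. Otherwise, pick a uniform coordinate $i$ of $\gamma_q$ and draw its pair $(S,F)$. Place $S$ on top and set $\hat\gamma_t=(m^6/\varepsilon)F(r_t|_S)e_i$.
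4. Multiply the weight of each $f$ by $\exp(\eta\,\phi(f(Q_t))\cdot\hat\gamma_t)$.

**Theorem 2.** *For an $(\alpha,B)$-observable measure and suitable $\varepsilon,\eta$, Algorithm 1 has $\alpha$-regret at most $(\alpha+2m^6B)T^{2/3}(\ln2|\Pi|)^{1/3}$.*

Our surrogates use the following polynomial, which we call a *filter*.

**Lemma 3.** *Let $d,\ell\ge1$ be integers and $0<\kappa\le d^2\ell$. There is a polynomial $W_\kappa$ with*
$$
\tfrac14\le(1+\kappa z)W_\kappa(z)\le1\qquad(0\le z\le1)
$$
*such that $W_\kappa(z)$ is $(d\ell-1,6^d)$-estimable for every average $z$. For $d=\ell=1$, $W_\kappa\equiv\frac12$.*

We now fix the parameters for all upper bounds. If $k\le2$, let $d=\ell=1$. Otherwise let
$$
d=\min\{\lfloor k/3\rfloor,\lceil(\log T)/100\rceil\},\qquad \ell=\lfloor k/(3d)\rfloor .
$$
Put $\kappa=\min\{m,d^2\ell\}$, $W=W_\kappa$ and $\rho_0=m/\kappa$. Then
$$
1\le\rho_0\le600\rho,\qquad 216^d\le216\min\{6^k,T^{1/12}\}.\tag{4}
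$$
From now on, *$\alpha$-observable* means $(\alpha,m^C216^d)$-observable.

## 6 Regret Bound for AUC

**Theorem 4.** *AUC is $m$-observable for $k=1$, and $C\rho_0^{2/3}$-observable for $k\ge2$. In both cases one can take $\pi_q=q$.*

*Proof.* For $k=1$, take $g=-\sigma\cdot r/(m-1)$. Then $g(\sigma,r)-g(q,r)=(PL(q,r)-PL(\sigma,r))/(m-1)$. Now (3) follows from $AUC\le PL/(m-1)\le m\,AUC$.

Let $k\ge2$, and put
$$
\lambda=\rho_0^{2/3},\qquad h=\lceil\kappa\rho_0^{1/3}\rceil,\qquad M=\lceil\kappa\lambda\rceil .
$$
Then $h\le M\le m\le\lambda h$. Let $J=PL/s$, with $J=0$ at $r=0$. Writing $\sigma^{\rm rev}$ for the reversed ranking,
$$
m\,AUC(\sigma,r)=J(\sigma,r)+J(\sigma^{\rm rev},\mathbf 1-r).
$$
So it suffices to find a surrogate with
$$
J(q,r)-C\lambda J(\sigma,r)\le g(\sigma,r)-g(q,r).\tag{5}
$$
Indeed, we can then repeat the construction for reversed rankings and $\mathbf 1-r$, add the two surrogates, and divide by $m$. Both sides of (5) will vanish at $r=0$. We therefore assume $s\ge1$ and drop $r$ from the notation.

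*The surrogate.* Let $i_a(\sigma)$ be the number of irrelevant objects above $a$ if $a$ is relevant, and $0$ otherwise. Thus $PL=\sum_ai_a$. Let $y(\sigma)$ be the fraction of the top $M$ ranks that hold relevant objects. With $n=\min\{\sigma(a)-1,M\}$, define
$$
\omega_{ab}(\sigma)=\frac{\sigma(a)-1}{n}\mathbf 1(\sigma(b)\le n),\qquad X_a(\sigma)=r_a\sum_b(1-r_b)\omega_{ab}(\sigma),
$$
where $\omega_{ab}=0$ if $\sigma(a)=1$. Then $X_a=i_a$ if $\sigma(a)\le M+1$, and $X_a=r_a(\sigma(a)-1)(1-y)$ otherwise.

Let $x_a=\Pr_q(\sigma(a)\le h)$ and $z=x\cdot r/h$. Let $y_{ab}=\mathbb E_q[\omega_{ab}y]/\mathbb E_q\omega_{ab}$, with $0/0=0$. Both $z$ and $y_{ab}$ are averages, and they satisfy $z\le s/h$ and $y_{ab}\le s/M$. Put
$$
\beta_{ab}=W(y_{ab}),\qquad \psi_{ab}(\sigma)=2\beta_{ab}-\beta_{ab}^2(1+\kappa y(\sigma)).
$$
When $k=2$, we have $\kappa=1$ and $\beta_{ab}=\frac12$, and we put $\psi_{ab}=\frac12$ instead. In either case,
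$$
\psi_{ab}(\sigma)\le\frac1{1+\kappa y(\sigma)},\qquad \mathbb E_q[\omega_{ab}\psi_{ab}]\ge\beta_{ab}\,\mathbb E_q\omega_{ab}.\tag{6}
$$
For $k\ge3$, the first inequality is $2\beta-\beta^2u\le1/u$, and the second uses $\beta_{ab}(1+\kappa y_{ab})\le1$. Finally, set
$$
w=\frac{W(s/m)}{\rho_0},\qquad \Phi_a(\sigma)=W(z)\,r_a\sum_b(1-r_b)\omega_{ab}(\sigma)\psi_{ab}(\sigma),
$$
$$
g(\sigma)=-12\lambda w\,PL(\sigma)+72\sum_a\big[\mathbf 1(\sigma(a)\le h)\Phi_a(q)-x_a\Phi_a(\sigma)\big].
$$
After expanding $y(\sigma)$, each term involves the ranks of at most three objects. It needs at most three single judgments and three filters, hence at most $3d\ell\le k$ judgments when $k\ge3$. When $k=2$, it needs two. The number of terms and their coefficients are polynomial in $m$, so $g$ has the required form.

The sum in $g$ has mean zero under $q$, and $w\le1/s$. Therefore
$$
g(\sigma)-g(q)\ge12\lambda w\,PL(q)+72\sum_{a:\sigma(a)\le h}\Phi_a(q)-12\lambda J(\sigma)-72\sum_ax_a\Phi_a(\sigma).\tag{7}
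$$
The first two terms are nonnegative, the second by (6). We show that one of them pays for $J(q)$, and then bound the last term.

*1. Many relevant objects.* Suppose $s>\rho_0^{1/3}/2$. Then $\rho_0+s\le3\lambda s$, so $w\ge\frac1{4(\rho_0+s)}\ge\frac1{12\lambda s}$. The first term of (7) is at least $J(q)$.

*2. Few relevant objects.* Suppose $s\le\rho_0^{1/3}/2$. Then $\kappa z$ and $\kappa y_{ab}$ are at most $\frac12$, so $W(z)$ and $\beta_{ab}$ are at least $\frac16$. Every ranking has $y\le\frac12$, and hence $X_a\ge i_a/2$. By (6), $\Phi_a(q)\ge i_a(q)/72$.

A relevant object with $\sigma(a)>h$ has $i_a(\sigma)\ge h-s\ge h/2$. For such an object, $i_a(q)\le m\le2\lambda i_a(\sigma)$. Summing over $a$ and dividing by $s\ge1$ gives
$$
J(q)\le2\lambda J(\sigma)+72\sum_{a:\sigma(a)\le h}\Phi_a(q).
$$

*3. The last term.* By (6), for every $s$,
$$
\sum_ax_a\Phi_a(\sigma)\le\frac{\sum_ax_aX_a(\sigma)}{(1+\kappa z)(1+\kappa y(\sigma))}.\tag{8}
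$$
Let the top $M$ ranks of $\sigma$ hold $R$ relevant and $E$ irrelevant objects.

Suppose $s\le2R$. Then $1+\kappa y\ge\kappa s/(2M)\ge s/(4\lambda)$. A relevant $a$ with $\sigma(a)>M+1$ has $\sigma(a)-1\le i_a+2M$ and $E\le i_a$. Hence $X_a=(\sigma(a)-1)E/M\le3i_a$. All other objects have $X_a=i_a$. So (8) is at most $12\lambda J(\sigma)$.

Suppose $s>2R$. Then $PL(\sigma)\ge E(s-R)$, so $J(\sigma)\ge E/2$. Also $X_a\le r_amE/M$ for every $a$. So (8) is at most
$$
\frac{hz}{1+\kappa z}\cdot\frac{mE}M\le\frac{\rho_0h}{M}E\le2\lambda E\le4\lambda J(\sigma).
$$

Substituting the three steps into (7) proves (5) with $C=878$. ∎

## 7 Regret Bounds for MAP and NDCG

For the two gains, the learner need not play $q$. It promotes every object that $q$ ranks highly with appreciable probability. The surrogate then has to account only for objects that the comparator ranks highly and the learner did not promote.

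**Theorem 5.** *MAP is $68m^{1/3}$-observable for every $k$, and $8\rho_0$-observable for $k\ge2$.*

**Theorem 6.** *NDCG is $CA$-observable.*

Theorems 2 and 4–6, together with (4), prove Theorem 1(a).

**Note**: With relevance grades $0,\dots,n$ and gains $2^{r_a}-1$, NDCG is within a factor $2^n-1$ of the binary NDCG of the support of $r$. The learner can ignore grades and the adversary can use only two. So Theorem 1 holds for multi-graded NDCG, with constants depending on $n$.

## 8 Efficient Algorithm for a Fixed Set of Objects

Algorithm 1 keeps one weight per policy, which means $m!$ weights in the fixed-object game. Our surrogates, however, involve only three ranks at a time. We can therefore replace $q$ by a point in a Sherali–Adams (1990) relaxation of the set of rankings, and update it by online gradient ascent (Zinkevich, 2003).

**Theorem 7.** *In the fixed-object game, the regret bound of Theorem 1(a) is attained with $\mathrm{poly}(m)$ arithmetic operations per round and one Euclidean projection onto a polytope of size $\mathrm{poly}(m)$. The factor is $CA$ for AUC and NDCG, and $C\min\{m^{1/3},\rho\log m\}$ for MAP.*

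## 9 Non-Existence of Smaller Factors

**Definition 3**: A finite family $\{P_\theta\}$ of distributions on relevance vectors is *hidden* if any two members, restricted to any $k$ objects, are within total variation $C/(m^3T)$. Let OPT be the average over $\theta$ of the value of the best ranking for $P_\theta$. Let BLIND be the value of the best ranking for the average of the $P_\theta$. The *height* of the family is the larger of these two numbers. Its *gap* is the larger divided by the smaller.

**Lemma 8.** *Suppose a hidden family has height at least $c/m$, and $m$ is sufficiently large. If $1\le\alpha\le\min\{m,\mathrm{gap}/2\}$, then every learner in the fixed-object game has $\alpha$-regret $\Omega(T/m)$ on some sequence.*

Our families put weight on vectors with a single relevant object, and conceal them among sparse random vectors. Fix
$$
d_1=\min\{k,\lceil5\log T\rceil\},\qquad\kappa_1=108kd_1,\qquad\rho_1=\frac m{\kappa_1},\qquad\bar p=\frac{d_1}{12k}.
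$$
If $\rho>1$, then $\rho/648\le\rho_1\le\rho$. The *$S$-moment* of a measure on $\{0,1\}^m$ is the mass it gives to $\{r\supseteq S\}$.

**Lemma 9.** *(a) For $0<p_*\le1/\kappa_1$, there are finitely many nodes $p_j\in[p_*,\bar p]$ and real weights $\delta_j$ with*
$$
\sum_j\delta_j=1,\qquad\sum_j\delta_jp_j^i=0\ \ (1\le i\le d_1),\qquad\sum_j|\delta_j|p_j\le270p_* .
$$
*In particular, $\sum_j|\delta_j|\le270$.*

*(b) Suppose the $S$-moments of two measures agree for $|S|\le d_1$, and differ by at most $C\bar p^{\,|S|-1}$ otherwise. Then their restrictions to any $k$ objects have $\ell_1$ distance $O(1/(m^3T))$.*

**Theorem 10.** *For each ranking measure, if $A'$ exceeds a sufficiently large constant, there is a hidden family with height at least $c/m$ and gap at least $cA'$.*

With $c$ small, the hypothesis of Theorem 1(b) forces $A'$ and $m$ to be large, and gives $\alpha\le m$. Lemma 8 and Theorem 10 therefore prove Theorem 1(b).

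## 10 Conclusion

We determined how much is lost by optimizing a normalized ranking measure from $k$ judgments per query. The factors are exact up to universal constants for AUC and NDCG. All three measures become learnable to a constant factor at the same depth, $k\asymp\sqrt m$.

Two logarithmic gaps remain, both for MAP. One separates the upper and lower bounds when $\rho$ is near or above $m^{1/3}$. The other separates the efficient algorithm from the unrestricted one when $\rho$ is small. We have not optimized the constants or the additive regret term. Finding the exact additive rate at the optimal factor is a natural next problem.

## Appendix A: Approximate Observability

### A.1 Proof of Theorem 2

Let $L=\ln2|\Pi|$. The regret never exceeds $T$, so assume $L\le T$. Write $q_t$ for the distribution in step 1. By Hoeffding's lemma, exponential weights satisfies, for every $f$,
$$
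\sum_t\big(\phi(f(Q_t))-\phi(q_t)\big)\cdot\hat\gamma_t\le\frac L\eta+\frac\eta2\sum_t\|\hat\gamma_t\|_1^2 .
$$
Given the past, $\hat\gamma_t$ has mean $\gamma_{q_t}(r_t)$, and $\mathbb E\|\hat\gamma_t\|_1^2\le m^{12}B^2/\varepsilon$. Exploration adds at most $\alpha\varepsilon$ to the expected $\alpha$-regret of a round.

Take expectations, apply (3), and optimize $\eta$. The $\alpha$-regret is at most $\alpha\varepsilon T+m^6B\sqrt{2TL/\varepsilon}$. Choose $\varepsilon=(L/T)^{1/3}$. ∎

### A.2 Proof of Lemma 3

It suffices to treat $\kappa=d^2\ell$, since smaller values follow by scaling $z$ down. Let $\mathcal T_d$ be the Chebyshev polynomial, and define
$$
P(u)=1-\frac{\mathcal T_d(1-2u)}{\mathcal T_d(1+2/d^2)},\qquad V(u)=\frac{P(u)}{1+d^2u}.
$$
Since $P(-1/d^2)=0$, $V$ is a polynomial of degree $d-1$. Convexity on $[1,\infty)$ and $\mathcal T_d'(1)=d^2$ give $\mathcal T_d(1+2/d^2)\ge3$. Hence $P\in[\frac23,\frac43]$ on $[0,1]$.

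Put $u=1-(1-z)^\ell$ and $G=\frac1\ell\sum_{i=0}^{\ell-1}(1-z)^i$, so that $u=\ell zG$. Define
$$
W_\kappa(z)=\tfrac34\,G\,V(u)=\frac{\frac34P(u)}{1/G+\kappa z}.
$$
From $(1-z)^\ell\le1/(1+\ell z)$ we get $1\le1/G\le1+\ell z$. The denominator thus lies between $1+\kappa z$ and $2(1+\kappa z)$, which gives the stated bounds. For $d=\ell=1$ we have $V=\frac23$ and $G=1$.

The function $u$ is the mean of an OR of $\ell$ sampled bits, so it is $(\ell,1)$-estimable. The function $G$ is $(\ell-1,1)$-estimable.

It remains to bound the coefficients of $V$. Those of $\mathcal T_d(1-2u)$ alternate in sign, so their absolute sum is $\mathcal T_d(3)\le6^d$. The absolute sum for $P$ is then at most $1+6^d/3\le6^d$. The coefficients of $V$ satisfy $V_{i-1}=(P_i-V_i)/d^2$ with $V_d=0$, so each is at most $6^d/d^2$ in absolute value. The sum and product rules finish the proof. ∎

## Appendix B: Regret Bounds for MAP and NDCG

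All surrogates below vanish at $r=0$, where (3) is immediate. Assume $s\ge1$.

### B.1 Proof of Theorem 5

Fix $n\in\{1,2,4,\dots\}$ with $n\le m$, and put $\lambda_n=(m/n)^{1/3}$. Let $x_a=\Pr_q(\sigma(a)<2n)$ and $y_a=\min\{1,\lambda_nx_a\}$. Let $\pi_n$ place on top a random set $U$ that contains each $a$ with probability $y_a$. Then $\mathbb E|U|\le2\lambda_nn$.

Apply (1) to $U$, using Cauchy–Schwarz, and also to $[m]$. This gives
$$
MAP(\pi_n,r)\ge\max\Big\{\frac{(y\cdot r)^2}{4\lambda_nns},\ \frac s{2m}\Big\}\ge\frac{y\cdot r}{3\lambda_n^2n}.\tag{9}
$$
The last step takes the geometric mean and uses $m=\lambda_n^3n$. Define
$$
g_n(\sigma,r)=\frac2n\sum_{a:\,y_a<1}r_a\mathbf 1(\sigma(a)<2n).
$$
By (9), $g_n(q,r)\le2\,y\cdot r/(\lambda_nn)\le6\lambda_nMAP(\pi_n,r)$.

Let $R$ be the number of relevant objects with $\sigma(a)<2n$. The ranks in $[n,2n)$ contribute at most $R^2/(ns)$ to $MAP(\sigma,r)$. At most $y\cdot r$ of these $R$ objects have $y_a=1$, and the others number $ng_n/2\le s$. Hence
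$$
\frac{R^2}{ns}\le\frac{2(y\cdot r)^2}{ns}+g_n(\sigma,r)\le14\lambda_nMAP(\pi_n,r)+g_n(\sigma,r)-g_n(q,r).
$$
Sum over $n$. Take $g=\sum_ng_n$, and let $\pi_q$ mix the $\pi_n$ with weights proportional to $\lambda_n$. This gives (3) with $\alpha=14\sum_n\lambda_n\le68m^{1/3}$, using one judgment.

For $k\ge2$, take $\pi_q=q$ and $g=8W(s/m)\,SP(\sigma,r)$. This uses $d\ell+1\le k$ judgments. Lemma 3 gives $1/s\le8W(s/m)\le8\rho_0/s$. So $MAP\le g\le8\rho_0MAP$, which implies (3). ∎

### B.2 Proof of Theorem 6

Let $x_{aj}=\Pr_q(\sigma(a)=j)$. The learner plays the ranking $\tau$ that sorts objects by decreasing score $\sum_jx_{aj}/(1+j)^2$. The scores sum to at most 1, so the score of $a$ is at most $1/\tau(a)$. Thus
$$
x_{aj}\le\frac{2(1+j)^2}{1+\tau(a)}.\tag{10}
$$

Fix $\beta\ge6$, and call $(a,j)$ *exposed* if $1+\tau(a)>(1+j)^\beta$. Pairs that are not exposed satisfy $D(j)\le\beta D(\tau(a))$. Exposed pairs have $1+j<2^{\Lambda/\beta}$, and we consider only such ranks $j$ below.

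Let $z_j=\sum_{a:(a,j)\text{ exposed}}x_{aj}r_a$. This is an average, and by (10),
$$
z_j\le2s(1+j)^{2-\beta}.\tag{11}
$$
Given functions $V_j(r)\ge1/Z(s)$, define
$$
g(\sigma,r)=\sum_{(a,j)\text{ exposed}}\mathbf 1(\sigma(a)=j)\,r_aV_j(r).
$$
Then $NDCG(\sigma,r)\le\beta\,NDCG(\tau,r)+g(\sigma,r)$. So (3) holds with $\alpha=C\beta$ provided that
$$
g(q,r)=\sum_jz_jV_j\le C\beta\,NDCG(\tau,r).\tag{12}
$$
We give three choices of $\beta$ and $V_j$.

*1. Take $\beta=6+4\log\rho_0$.* Let $V_j=C\sum_nW_{\kappa/n}(s/m)/n$, summed over powers of two $n\le m$. The surrogate uses $d\ell\le k$ judgments. The $n$th summand lies between $\frac1{4(n+s)}$ and $\frac{\rho_0}{n+s}$. Also $\sum_n\frac1{n+s}=\Theta(\log(1+s)/s)$. So, for suitable constants, $1/Z(s)\le V_j\le C\rho_0/Z(s)$.

Fix $a$ and write $u=1+\tau(a)$. A pair $(a,j)$ is exposed only if $1+j<u^{1/\beta}$, which forces $u>2^\beta\ge\rho_0^4$. In that case (10) gives
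$$
\sum_{j:(a,j)\text{ exposed}}x_{aj}\le2u^{3/\beta-1}\le2u^{-1/2}\le\frac{2u^{-1/4}}{\rho_0}\le\frac{CD(\tau(a))}{\rho_0}.
$$
Summing over relevant $a$ gives (12).

*2. Take $\beta=6+2\Lambda/\log\Lambda$.* Let $V_j=1$, so one judgment suffices. At most $\sqrt\Lambda$ ranks are involved.

If $s\le2^{\beta/2}$, then (11) gives $\sum_jz_j\le8\sqrt\Lambda\,2^{-\beta/2}\le C/\Lambda$, and (12) follows from (2). Otherwise (2) gives $NDCG(\tau,r)\ge c/\log\Lambda$. Then (12) follows from $\sum_jz_j\le\sqrt\Lambda\le C\beta/\log\Lambda$.

*3. If $k\ge\Lambda^2$, take $\beta=8+3\log\Lambda+4\Lambda/\log k$.* Put $n_j=\Lambda(1+j)^2$. The ranks involved have $(1+j)^2<\sqrt k$, so $n_j<k$. Let
$$
V_j=2(1-z_j)^{\lfloor n_j\rfloor}+1/n_j .
$$
Then $r_aV_j$ is $(k,3)$-estimable. If $z_j\le1/(2n_j)$, then $V_j\ge1$. Otherwise (11) gives $s\ge(1+j)^{\beta-2}/(4n_j)\ge\Lambda n_j$, so $Z(s)\ge n_j$. In both cases $V_j\ge1/Z(s)$.

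Since $z(1-z)^N\le1/(N+1)$, we have $\sum_jz_jV_j\le\sum_j3/n_j\le3/\Lambda$. Now (2) gives (12).

To finish, use choice 1 if $2\rho\le\Lambda$. Otherwise use choice 2 when $k<\Lambda^2$, and choice 3 when $k\ge\Lambda^2$. In each case $\beta\le CA$. ∎

## Appendix C: Efficient Algorithm

### C.1 Proof of Theorem 7

Consider nonnegative numbers $q(E)$ indexed by sets $E$ of at most three (object, rank) pairs, with $q(\emptyset)=1$. For each $E$ with $|E|\le2$, require that every row and column of the matrix $\big(q(E\cup\{(a,j)\})\big)_{a,j}$ sums to $q(E)$.

These constraints define a polytope $\mathcal K\subseteq[0,1]^{m^6}$ of polynomial size that contains every $\phi(\sigma)$. A point $q\in\mathcal K$ gives consistent distributions for the ranks of any three objects, with distinct objects at distinct ranks. This defines every expectation under $q$ that our surrogates use.

Moreover, conditioning on the ranks of at most two objects leaves a doubly stochastic matrix. By Birkhoff's theorem, this matrix is the mean of a true random ranking that gives those objects those ranks.

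We check that (3) holds for all $q\in\mathcal K$.

**NDCG and the first MAP bound.** These proofs use only the doubly stochastic matrix $(x_{aj})$.

**AUC.** Let $\pi_q$ be a Birkhoff decomposition of $(x_{aj})$. The properties above give
$$
\sum_b\Pr_q(\sigma(b)<\sigma(a))=\mathbb E_q\sigma(a)-1 .
$$
They also show that the two orders of any pair have total probability 1. Hence $PL(q,r)=\mathbb E_q\sigma\cdot r-s(s+1)/2=PL(\pi_q,r)$.

Conditioning on $\sigma(a),\sigma(b)$ shows that $y_{ab}$ is an average and is at most $s/M$. Conditioning on $\sigma(a)$ makes $i_a$ and $X_a$ linear in the permutation matrix. So the inequalities $0\le i_a\le m$ and $X_a\ge i_a/2$ may be averaged under $q$. The rest of the proof of Theorem 4 uses only linearity, the matrix $(x_{aj})$, and the true ranking $\sigma$.

**The second MAP bound.** We use threshold rounding, as in Charikar (2000). Let $u_a=\mathbb E_q[1/\sigma(a)]$, so that $\sum_au_a=H_m$. Then
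$$
SP(q,r)\le\sum_{a,b\in r}\min\{u_a,u_b\}=\int_0^1|r\cap U_\theta|^2\,d\theta,\qquad U_\theta=\{a:u_a>\theta\}.
$$
Let $\pi_q$ draw $\theta$ with density $|U_\theta|/H_m$ and place $U_\theta$ on top. By (1), $SP(q,r)\le2H_m\,SP(\pi_q,r)$. So (3) holds with $\alpha=16\rho_0H_m$.

Now run steps 2 and 3 of Algorithm 1 with $q=q_t\in\mathcal K$. Let $q_{t+1}$ be the projection of $q_t+\eta\hat\gamma_t$ onto $\mathcal K$. The standard gradient bound is
$$
\sum_t(\phi(\sigma)-q_t)\cdot\hat\gamma_t\le\frac{m^6}{2\eta}+\frac\eta2\sum_t\|\hat\gamma_t\|_2^2 .
$$
As in A.1, with $\varepsilon=T^{-1/3}$ and the best $\eta$, the $\alpha$-regret is at most $(\alpha+m^9B)T^{2/3}$. Every $\pi_q$ and every estimator above can be sampled with polynomially many operations. ∎

## Appendix D: Non-Existence of Smaller Factors

### D.1 Proof of Lemma 8

Draw $\theta$ uniformly, and then draw $r_1,\dots,r_T$ independently from $P_\theta$. Couple the feedback round by round. The law of $\sigma_t$ under any $\theta$ is then within total variation $C/m^3$ of its law under one fixed member of the family. Given $\theta$, the vector $r_t$ is independent of $\sigma_t$. So the learner's expected value in each round is better than BLIND by at most $C/m^3$.

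The best ranking in hindsight has expected average value at least as good as OPT. The expected $\alpha$-regret is therefore at least $T(\mathrm{height}/2-C\alpha/m^3)=\Omega(T/m)$. Some fixed sequence attains at least this expectation. ∎

### D.2 Proof of Lemma 9

(a) Let $n=3d_1$ and $u_j=\sin^2(\pi j/(2n))$. A polynomial $P$ of degree below $n$ in $u=\sin^2(\varphi/2)$ is a trigonometric polynomial of degree below $n$ in $\varphi$. Hence $\sum_{j=0}^{2n-1}(-1)^jP(u_j)=0$.

The Fejér polynomial $F(u)=(1-\mathcal T_{d_1}(1-2u))/(2d_1^2u)$ has degree $d_1-1$. It satisfies $F(0)=1$, and $0\le F(u)\le1/(d_1^2u)$ on $(0,1]$. Taking $P=fF^2$ shows that, whenever $\deg f\le d_1$,
$$
f(0)=\sum_{j=1}^{2n-1}\delta_jf(u_j),\qquad\delta_j=(-1)^{j+1}F(u_j)^2 .
$$
Since $u_j\ge(\min\{j,2n-j\}/n)^2$,
$$
\sum_j|\delta_j|u_j\le\sum_j\frac1{d_1^4u_j}\le\frac{2n^2}{d_1^4}\cdot\frac{\pi^2}6\le\frac{30}{d_1^2}.
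$$
The nodes $p_j=9d_1^2p_*u_j$ have all the required properties.

(b) Let $\Delta_S$ be the difference of the $S$-moments. By inclusion–exclusion, the distance is at most $\sum_S2^{|S|}|\Delta_S|$, summed over subsets of the $k$ objects. This is zero if $d_1=k$. Otherwise it is at most
$$
C\sum_{i>d_1}\binom ki2^i\bar p^{\,i-1}\le C\sum_{i>d_1}\frac{2ek}i\Big(\frac{2ek\bar p}i\Big)^{i-1}\le Ck2^{-d_1}\le\frac{Cm}{T^5}.
$$
Here we used $2ek\bar p/i\le e/6<\frac12$. The claim follows from $T\ge m$. ∎

### D.3 Proof of Theorem 10

We use two constructions. The first conceals each important object separately. The second conceals a whole group at once.

**First construction.** Choose integers $1\le h\le N\le m/2$ and $1\le n\le\rho_1$. Apply Lemma 9(a) with $p_*=n/m$. Write $\delta_j^\pm$ for the positive and negative parts of $\delta_j$, and let $\Gamma=\sum_j\delta_j^+=1+\sum_j\delta_j^-\le270$.

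Let $\mu_1$ give mass $\delta_j^+/\Gamma$ to $p_j$. Let $\mu_0$ give mass $\delta_j^-/\Gamma$ to $p_j$ and mass $1/\Gamma$ to $0$. These two distributions share their first $d_1$ moments.

Call $N$ of the objects *candidates*, and let $\theta$ range over the sets of $h$ candidates. To sample from $P_\theta$:

1. Pick a uniform candidate $b$, and make it the only relevant candidate.
2. Draw $p\sim\mu_0$ if $b\in\theta$, and $p\sim\mu_1$ otherwise.
3. Make each non-candidate relevant independently with probability $p$.

An $S$-moment can depend on $\theta$ only if $S$ contains exactly one candidate. It then equals $\frac1N\int p^{|S|-1}d\mu_i$ for $i=0$ or $1$. By Lemma 9(b), the family is hidden.

Let $G(j)=H_j$ for MAP and $G(j)=Z(j)$ for NDCG. Let $R_p$ be the law of $r$ for a uniform $b$ and a fixed $p$. Placing $\theta$ on top bounds OPT from below. After averaging over $\theta$, the variables $b$ and $p$ are independent, and $\Pr(p=0)\le h/N$. Therefore
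$$
\mathrm{OPT}\ge\frac{G(h)}{270N},\qquad\mathrm{BLIND}\le\frac{hG(N)}{N^2}+\sum_j|\delta_j|\max_\sigma RL(\sigma,R_{p_j}).\tag{13}
$$
In particular, the height is at least $c/m$.

Under $R_p$, condition on $b$ and on the relevance of any two objects. Then $s$ still dominates $1+\mathrm{Bin}(\lceil m/2\rceil-2,p)$. Since $\mathbb E[1/(1+\mathrm{Bin}(i,p))]\le1/((i+1)p)$, the conditional mean of $1/s$ is at most $C/(mp)$.

**MAP.** Split the pairs in $SP$ according to whether their members coincide and whether they equal $b$. This gives $SP(\sigma,R_p)\le H_N/N+2pH_m+p^2m$. By the bound on $1/s$,
$$
MAP(\sigma,R_p)\le C\Big(\frac{H_m}{Nmp}+\frac{H_m}m+p\Big).
$$
Take $n=\lfloor\min\{\rho_1,m^{1/3}\}\rfloor$, $h=\lfloor m/n^3\rfloor$ and $N=hn$. As $A'$ is large, we have $n\ge2$, $cA\le n\le A$, and $N\le m/n^2\le m/4$. By (13) and Lemma 9(a),
$$
\mathrm{BLIND}\le C\Big(\frac{H_m}{Nn}+\frac{H_m}m+\frac nm\Big)\le\frac{CH_m}{Nn}.
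$$
The gap is at least $cnH_h/H_m\ge cA'$.

**NDCG, second term.** One of the two terms of $A$ is at least $A/2$. Suppose it is the second, so that $\min\{\rho,\Lambda\}$ is large.

The object $b$ contributes at most $1/Z(s)\le C/\sqrt s$ to NDCG. Each other relevant object contributes at most its discount. By Jensen's inequality,
$$
NDCG(\sigma,R_p)\le\frac C{\sqrt{mp}}+pZ(m).
$$
Take $h=1$, $N=\lfloor\min\{\rho_1,\Lambda\}^{1/6}\rfloor$ and $n=N^4$. Then
$$
\mathrm{BLIND}\le\frac{Z(N)}{N^2}+\frac C{N^2}+\frac{CN^4}\Lambda\le\frac{CZ(N)}{N^2}.
$$
The gap is at least $cN/Z(N)\ge c\log\min\{2\rho,\Lambda\}$.

**Second construction.** Apply Lemma 9(a) with $p_*=1/\kappa_1$, and put $w_j=2\delta_j/p_j$. Then $\sum_j|w_j|\le540\kappa_1$. A similar change of measure appears in Wu and Yang (2016).

Take disjoint sets $U_1,\dots,U_n$ of size $h$, and a further disjoint set $Y$. Let $\chi_1,\dots,\chi_n$ be independent fair signs. Let $B_{p,\chi}$ be the law that makes each object of $Y\cup\bigcup_{i:\chi_i=1}U_i$ relevant independently with probability $p$, and all other objects irrelevant. Writing $[r]$ for a unit mass at $r$, define
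$$
\nu=\sum_j|w_j|\,\mathbb E_\chi B_{p_j,\chi},\qquad\nu_0=h[0]+\nu,
$$
$$
\nu_i=\sum_{a\in U_i}[e_a]+\sum_j\mathbb E_\chi\big[(|w_j|-w_j\chi_i)B_{p_j,\chi}\big]\qquad(1\le i\le n).
$$
These measures are nonnegative. The second part of $\nu_i$ has the same mass as $\nu$, namely at most $540\kappa_1$. So $\nu_0,\dots,\nu_n$ have equal mass.

For $S\ne\emptyset$, let $\xi_S$ indicate that $S\subseteq Y\cup\bigcup_{l:\chi_l=1}U_l$. The $S$-moment of $\nu_i-\nu_0$ is
$$
\mathbf 1(S\text{ is a single object of }U_i)-2\,\mathbb E[\chi_i\xi_S]\sum_j\delta_jp_j^{|S|-1}.
$$
For $|S|=1$ this vanishes, because $2\mathbb E[\chi_i\xi_{\{a\}}]=\mathbf 1(a\in U_i)$. For $2\le|S|\le d_1+1$ it vanishes by Lemma 9(a). For larger $S$ it is at most $540\bar p^{\,|S|-1}$ in absolute value. So Lemma 9(b) applies to every pair among $\nu_0,\dots,\nu_n$.

In the next two cases we compute with unnormalized measures, whose common mass lies between $h$ and $Ch$. Normalizing preserves the gap and does not increase distances.

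**NDCG, first term.** Suppose $\Lambda/\log(k\Lambda)\ge A/2$, so this term is large. Take $Y=\emptyset$, $h=\lceil\kappa_1\Lambda\rceil$ and $n=\lfloor m/h\rfloor$. Since $\kappa_1\le108k^2$, we have $h\le m/2$.

Use the family $\nu_1,\dots,\nu_n$ with the atom at $0$ deleted. By symmetry this atom is the same for all members, so the family is hidden. We have
$$
\mathrm{OPT}\ge Z(h),\qquad\mathrm{BLIND}\le Z(m)/n+540\kappa_1\le Ch/\Lambda .
$$
The gap is at least $c\Lambda/\log(1+h)\ge c\Lambda/\log(k\Lambda)$. The normalized height is at least $c/\Lambda$.

**AUC, $k\ge2$.** Take disjoint sets $U,Y,Y'$ with
$$
|U|=h=\lceil\kappa_1\rho_1^{1/3}\rceil,\qquad|Y|=|Y'|=M=\lceil\kappa_1\rho_1^{2/3}\rceil .
$$
Since $\rho_1$ is large, $h+2M\le m/2$. Build $(\nu_0,\nu_1)$ from the single group $U$ and the set $Y$. Build $(\nu_0',\nu_1')$ from $U$ and $Y'$, and then replace every vector $r$ in these two measures by $\mathbf 1-r$. By the triangle inequality, the family
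$$
P_1=\nu_1+\nu_0',\qquad P_2=\nu_0+\nu_1'
$$
is hidden. The group $U$ belongs at the top under $P_1$ and at the bottom under $P_2$. Every ranking satisfies $AUC(\sigma,e_a)+AUC(\sigma,\mathbf 1-e_a)=1$, so $\mathrm{BLIND}\ge h/2$.

Under $P_1$, rank $U$ first, then $Y$, then the remaining objects, with $Y'$ last. There are three contributions to the loss.

1. The $h$ unit masses at $e_a$, $a\in U$, cost at most $h^2/m$ in total.
2. The rest of $\nu_1$ has its relevant objects inside $U\cup Y$. It costs at most $4M/m$ per unit mass.
3. Under $\nu_0'$, the vector $\mathbf 1$ costs nothing. The remaining mass is at most $540\kappa_1$. There the set $I$ of irrelevant objects lies in $U\cup Y'$, and the loss is at most $2M/m+|I\cap U|/|I|$. Given $\chi_1$ and $p_j$, the set $I$ either avoids $U$ or is exchangeable on $U\cup Y'$. So the last fraction has mean at most $h/M$.

The loss under $P_1$ is thus at most
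$$
C\Big(\frac{h^2}m+\frac{\kappa_1M}m+\frac{\kappa_1h}M\Big)\le Ch\rho_1^{-2/3}.
$$
Reversing rankings and complementing relevance gives the same bound for $P_2$. The gap is at least $c\rho^{2/3}$, and the normalized height is at least $c$.

**AUC, $k=1$.** Let $|U|=\lfloor m/2\rfloor$. For $\theta\in U$, let $P_\theta$ choose the relevant set $\{\theta\}$ or $U\setminus\{\theta\}$ with equal probability. The one-object marginals do not depend on $\theta$, so the family is hidden.

Ranking $\theta$ first and the rest of $U$ next gives $\mathrm{OPT}\le1/m$. The sets $\{\theta\}$ alone give $\mathrm{BLIND}\ge\frac{|U|-1}{4(m-1)}\ge c$. The gap is at least $cm$. ∎
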